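# A SHORT PROOF OF CONVERGENCE FOR THE LONGSTAFF–SCHWARTZ ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Egloff and Min-Oo for the Longstaff–Schwartz algorithm. The algorithm is symmetric in the simulated paths, so its sample averages are conditional expectations and it suffices to follow a single path. We also derive their sample error estimate, with a better exponent, and their Central Limit Theorem from Hoeffding's inequality for finitely many fixed functions. No empirical process theory is used.

## 1. Introduction

### 1.1. Monte Carlo Valuation of American-style Options.

The algorithm of Longstaff and Schwartz [10] estimates the continuation values of an option by a backward sequence of least squares regressions. All regressions use the same simulated paths. The responses at one date therefore depend on the whole sample through the regressions at later dates, and the Law of Large Numbers does not apply to them directly.

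Egloff and Min-Oo [5, Theorem 6.8] prove almost sure convergence using pseudo-dimension bounds, a Uniform Law of Large Numbers, a compactness lemma and a continuity lemma. They go on to an exponential error estimate and a Central Limit Theorem [5, Theorems 6.15 and 7.5].

The simplest convergence proof known to us is that of Clément, Lamberton and Protter [2, Lemmas 3.1 and 3.2]. They first bound the difference of two cash flows by a weighted sum of indicators of strips around the exercise boundaries. They then replace the random widths of these strips by a fixed width, apply the Law of Large Numbers to the strips, and let the width tend to zero. Later extensions [8, 9] follow the same plan. Egloff [4] and Zanger [12] use Vapnik–Chervonenkis theory for a different purpose, namely to bound the distance to the true continuation value.

### 1.2. Approach and Contributions.

Our proof of convergence, Theorem 5.2, needs no perturbation inequality for cash flows, no strips, and no uniformity over a class of functions. On one fixed path the exercise decisions eventually stop changing, and by symmetry one path controls the sample average. This is Lemma 5.1, whose few lines of proof are included.

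The ingredients of that lemma are classical. It combines Doob's backward martingale proof of the Law of Large Numbers with the dominated convergence argument known as Hunt's lemma, see Blackwell and Dubins [1]. Taylor and Patterson [11] use such methods for row-wise exchangeable arrays. We have not found them applied to the convergence of this algorithm.

For rates we do use strips. That idea, and backward induction under a margin condition, come from [2]. Fixing geometrically growing widths in advance reduces the error estimate to a finite union bound. The result, Theorem 5.5, has an exponent proportional to $n\varepsilon$, where [5] has $n\varepsilon^{2^{T-t-1}}$. Corollary 5.6 recovers the estimate of [5], apart from extreme values of $\varepsilon$, for which the printed statement is false (Remark 5.7).

Sections 2 and 3 describe the setting, and Section 4 lists the textbook facts we use. Section 5 treats the sample error and Section 6 the Central Limit Theorem.

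### 1.3. Remark on Notation.

We write $Pg=\int g\,dP$. The Euclidean norm is $|\cdot|$, and the norm of $L_2(P)$ is $\|\cdot\|_2$.

## 2. Review of Optimal Stopping

Let $P$ be the law of the state process $(X_0,\dots,X_T)$ on $\mathcal R=(\mathbb R^d)^{T+1}$. A function of $x_t$ is also regarded as a function of the path $x\in\mathcal R$. The payoffs $f_t=f_t(x_t)$ are nonnegative and square integrable. The discount factors $d_{t,s}$ are bounded nonnegative Borel functions on $\mathcal R$. The Markov property will not be needed.

Candidate continuation values $h=(h_0,\dots,h_{T-1})$ determine a stopping time and a cash flow,

$$\tau_{h,t}=\min\big(\{s: t\le s<T,\ h_s\le f_s\}\cup\{T\}\big),\qquad y_{h,t}=d_{t,\tau_{h,t}}f_{\tau_{h,t}}.$$

Thus $y_{h,t}(x)$ depends on $h$ only through the *exercise decisions* on $x$, that is, through which of the inequalities $h_s(x)\le f_s(x)$, $t\le s<T$, hold. Moreover

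$$0\le y_{h,t}\le Y:=\max_{r\le s}d_{r,s}f_s\in L_2(P).$$

## 3. The Algorithm

For $0\le t<T$ let $\mathcal H_t$ be a linear space of square integrable functions of $x_t$, of dimension at most $k$. Let $b_t$ be a column vector of Borel functions forming an orthonormal basis of $\mathcal H_t$.

The exact algorithm runs backward from $t=T-1$. It defines $q_t$, written $q_{\mathcal H,t}$ in [5], as the orthogonal projection of $y_{t+1}:=y_{q,t+1}$ onto $\mathcal H_t$:

$$q_t=a_t\cdot b_t,\qquad a_t=P(b_t\,y_{t+1}).\tag{3.1}$$

The sample paths $X^1,X^2,\dots$ are the coordinates of $\mathcal R^{\mathbb N}$ under $\mathbb P=P^{\otimes\mathbb N}$. We write $\mathbb E$ for the corresponding expectation and put $P_ng=n^{-1}\sum_{i\le n}g(X^i)$.

The Monte Carlo algorithm puts $\hat y_{n,t+1}=y_{\hat q_n,t+1}$ and lets $\hat q_{n,t}=\hat a_{n,t}\cdot b_t$ minimize $P_n(u-\hat y_{n,t+1})^2$ over $u\in\mathcal H_t$. Equivalently, $\hat a_{n,t}$ solves the normal equations

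$$G_{n,t}\,\hat a_{n,t}=P_n(b_t\,\hat y_{n,t+1}),\qquad G_{n,t}=P_n(b_tb_t^{\top}).\tag{3.2}$$

If $G_{n,t}$ is singular, any measurable choice of solution is allowed. By orthonormality, $\|\hat q_{n,t}-q_t\|_2=|\hat a_{n,t}-a_t|$.

## 4. Review of Relevant Results from Probability Theory

Besides the ordinary Strong Law of Large Numbers and Central Limit Theorem, we use two facts.

*Backward martingale convergence* [3, Section 4.7]. If $S$ is integrable and the $\sigma$-fields $\mathcal E_n$ decrease to $\mathcal E_\infty$, then

$$\mathbb E[S\mid\mathcal E_n]\to\mathbb E[S\mid\mathcal E_\infty]\quad\text{almost surely.}\tag{4.1}$$

*Hoeffding's inequality* [6, Theorem 2]. For a fixed function $g$ with $|g|\le K$ and for $u>0$,

$$\mathbb P(|P_ng-Pg|>u)\le 2\exp\big(-nu^2/(2K^2)\big).\tag{4.2}$$

## 5. Sample Error

### 5.1. Almost Sure Convergence.

**Lemma 5.1** (One-Path Lemma). *Let $g_n(x)=g_n(x;X^1,\dots,X^n)$ be jointly Borel and symmetric in $X^1,\dots,X^n$, and let $g$ be a fixed Borel function, all with values in one Euclidean space. Suppose that $|g_n|,|g|\le W$ for some $W\in L_1(P)$. If $g_n(X^1)\to g(X^1)$ almost surely, then $P_ng_n\to Pg$ almost surely.*

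*Proof.* Since $P_ng\to Pg$, we may replace $g_n$ by $|g_n-g|$ and assume $g_n\ge0$ and $g=0$.

Let $\mathcal E_n$ be the $\sigma$-field of events invariant under permutations of the first $n$ paths. These $\sigma$-fields decrease. For $i\le n$, swapping $X^1$ and $X^i$ preserves $\mathbb P$, the function $g_n$ and every event of $\mathcal E_n$. Hence $\mathbb E[g_n(X^i)\mid\mathcal E_n]$ does not depend on $i$. Averaging over $i$, and noting that $P_ng_n$ is $\mathcal E_n$-measurable, we get

$$P_ng_n=\mathbb E[g_n(X^1)\mid\mathcal E_n].\tag{5.1}$$

Put $S_m=\sup_{n\ge m}g_n(X^1)$. By (5.1) and (4.1), $\mathbb E[\limsup_nP_ng_n]\le\mathbb ES_m$ for every $m$. By dominated convergence, $\mathbb ES_m\to0$. □

**Theorem 5.2** ([5, Theorem 6.8]). *Suppose that $P(q_s=f_s)=0$ for $0<s<T$. Then $\|\hat q_{n,t}-q_t\|_2\to0$ almost surely for every $0\le t<T$.*

*Proof.* By the Strong Law, $G_{n,t}\to I$ almost surely for every $t$, so the recursion (3.2) eventually has a unique solution. We may therefore assume that the solution of least norm is always chosen. Then each $\hat a_{n,t}$ is a symmetric Borel function of $X^1,\dots,X^n$.

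Suppose that $\hat a_{n,s}\to a_s$ almost surely for $t<s<T$, which is vacuous for $t=T-1$. For these $s$, almost surely,

$$\hat q_{n,s}(X^1)\to q_s(X^1)\ne f_s(X^1).$$

So for large $n$ the two rules make the same decisions on $X^1$ after time $t$, and $\hat y_{n,t+1}(X^1)=y_{t+1}(X^1)$. Lemma 5.1, with $g_n=b_t\hat y_{n,t+1}$ and $W=|b_t|Y\in L_1(P)$, gives

$$\hat a_{n,t}=G_{n,t}^{-1}P_n(b_t\,\hat y_{n,t+1})\to P(b_t\,y_{t+1})=a_t$$

almost surely. Backward induction finishes the proof. □

*Remark* 5.3. Taking $g_n=\hat y_{n,1}$ in the lemma shows that the in-sample value $P_n\hat y_{n,1}$ converges almost surely to $Py_1$ as well.

### 5.2. Error Probabilities and Sample Complexity.

This subsection is independent of the previous one. Its hypothesis is weaker than [5, Hypothesis 6.10], which requires $o(r)$ in (5.2).

**Hypothesis 5.4.** *The functions $f_t$ and $b_t$ are essentially bounded, and for $0<s<T$,*

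$$P(|q_s-f_s|\le r)=O(r)\quad\text{as } r\downarrow0.\tag{5.2}$$

Discarding a null set, choose $M\ge1$ with $Y\le M$ and $|b_t|\le M$ for all $t$. Define

$$B(r)=\bigcup_{0<s<T}\{|q_s-f_s|\le Mr\},\qquad \xi_t=b_t(y_{t+1}-q_t),\qquad e_{n,t}=\max_{t\le s<T}\|\hat q_{n,s}-q_s\|_2,$$

with $e_{n,T}=0$. By (5.2) there is a constant $\kappa$ with $P(B(r))\le\kappa r$ for all $r>0$. By (3.1), $P\xi_t=0$ and $|a_t|\le\|y_{t+1}\|_2\le M$, so that $|\xi_t|\le2M^3$.

If $e_{n,t+1}\le r$, then $|\hat q_{n,s}-q_s|\le Mr$ for $t<s<T$. Outside $B(r)$ the two rules then make the same decisions after time $t$. Hence (3.2) gives

$$\big|G_{n,t}(\hat a_{n,t}-a_t)-P_n\xi_t\big|=\big|P_n\big(b_t(\hat y_{n,t+1}-y_{t+1})\big)\big|\le M^2P_n(B(r))\quad\text{if } e_{n,t+1}\le r.\tag{5.3}$$

**Theorem 5.5.** *Assume Hypothesis 5.4 and put $\Lambda=2+2M^2(\kappa+1)$. For all $n\ge1$, $0\le t<T$ and $\varepsilon>0$,*

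$$\mathbb P\big(e_{n,t}^2>\varepsilon\big)\le6Tk^2\exp\Big(-\frac{n\min(\varepsilon,1)}{8k^2M^6\Lambda^{2(T-t)}}\Big).\tag{5.4}$$

*Proof.* We may assume $\varepsilon\le1$. Put $r_s=\sqrt\varepsilon\,\Lambda^{t-s}$ for $t\le s\le T$, so that $r_T\le1/2$. For $t\le s<T$, consider the entries of $b_sb_s^\top$, the entries of $\xi_s$ and the indicator of $B(r_{s+1})$. These are at most $3Tk^2$ fixed functions, each bounded by $2M^3$.

By (4.2), outside an event whose probability is at most the right side of (5.4), all their sample means are within $r_T/k$ of their expectations. In that case, in the operator norm $\|\cdot\|$,

$$\|G_{n,s}-I\|\le\tfrac12,\qquad|P_n\xi_s|\le r_{s+1},\qquad P_n(B(r_{s+1}))\le(\kappa+1)r_{s+1}.$$

If $e_{n,s+1}\le r_{s+1}$, then (5.3) yields

$$|\hat a_{n,s}-a_s|\le2\big(1+M^2(\kappa+1)\big)r_{s+1}=r_s,$$

and so $e_{n,s}\le r_s$. Starting from $e_{n,T}=0$, we arrive at $e_{n,t}\le r_t=\sqrt\varepsilon$. □

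For a fixed problem, $O(\varepsilon^{-1}\log(2/\eta))$ paths therefore give a squared error at most $\varepsilon\le1$ with probability at least $1-\eta$. The next statement only rewrites (5.4) in the weaker form used in [5].

**Corollary 5.6** (cf. [5, Theorem 6.15]). *Assume Hypothesis 5.4 and let $\gamma,D,L,\varepsilon_0>0$. There are constants $A$ and $C$, independent of $n$, $t$ and $\varepsilon$, such that*

$$\mathbb P\big(\|\hat q_{n,t}-q_t\|_2^2>\varepsilon\big)\le(T-t)2^{T-t}(\gamma\sqrt n\,\varepsilon)^D\exp\Big(-\frac n{2L^2}\Big(\frac\varepsilon C\Big)^{2^{T-t-1}}\Big)\tag{5.5}$$

*whenever $\varepsilon\le\varepsilon_0$ and either $\gamma\sqrt n\,\varepsilon\ge1$ or $n\varepsilon\ge A\log(2n)$.*

*Proof.* Let $p$ be the left side and $\theta=1/\log_2(6Tk^2)<1$. Since $p\le p^\theta$, (5.4) gives $p\le2e^{-cn\varepsilon}e^{-cn\varepsilon}$ for some $c>0$ and all $\varepsilon\le\varepsilon_0$. Take $C\ge\max(\varepsilon_0,1/(2cL^2))$ and $A=\max(D/(2c),2/\gamma)$.

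One factor $e^{-cn\varepsilon}$ is at most the exponential in (5.5). The other is at most $(\gamma\sqrt n\,\varepsilon)^D$. This is clear if $\gamma\sqrt n\,\varepsilon\ge1$, and in the other case $e^{-cn\varepsilon}\le n^{-D/2}\le(\gamma\sqrt n\,\varepsilon)^D$. □

*Remark* 5.7. In the notation of [5], $\gamma=C(V)/(\sqrt DL)$ and $C=C(\mathcal H)\|f\|_\infty^4$. The constant $C(\mathcal H)$ is unspecified there and, like ours, absorbs the margin constant.

No range for $\varepsilon$ is stated in [5], but a restriction is necessary at both ends. Take $T=1$, no discounting, $X_0$ uniform on $(0,1)$, $f_0=2$, $f_1=1$, and let $\mathcal H_0$ be spanned by $x_0$. Then $q_0=3x_0/2$, so the hypotheses of [5] hold. The estimator is $\hat q_{n,0}=\alpha_nx_0$, where

$$\alpha_n=\frac{\sum_iX_0^i}{\sum_i(X_0^i)^2}\ge\frac1{\max_iX_0^i}.$$

Fix $n$. Since $\alpha_n\ne3/2$ almost surely, the left side of (5.5) tends to $1$ as $\varepsilon\to0$, while the right side tends to $0$. Since $\mathbb P(\alpha_n>u)\ge u^{-n}$ for $u\ge1$, the left side decays at most polynomially as $\varepsilon\to\infty$, while the right side decays exponentially.

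The proof in [5] treats the estimators as lying in a fixed compact set. On that event the error is bounded, and the restriction $\varepsilon\le\varepsilon_0$ loses nothing. The bound (5.4) holds for every $\varepsilon$.

## 6. Central Limit Theorem

**Theorem 6.1** ([5, Theorem 7.5]). *Assume Hypothesis 5.4 with $o(r)$ in place of $O(r)$. Then, for $0\le t<T$,*

$$\sqrt n\,(\hat a_{n,t}-a_t)\xrightarrow{w}N\big(0,P(\xi_t\xi_t^\top)\big).$$

*Proof.* Let $Z_n=\sqrt n\,|G_{n,t}(\hat a_{n,t}-a_t)-P_n\xi_t|$. For $u,\eta>0$, (5.3) and Markov's inequality give

$$\mathbb P(Z_n>\eta)\le\mathbb P\big(e_{n,0}>u/\sqrt n\big)+\eta^{-1}M^2\sqrt n\,P\big(B(u/\sqrt n)\big).$$

The last term tends to zero as $n\to\infty$, because $P(B(r))=o(r)$. By (5.4), the upper limit of the first term on the right tends to zero as $u\to\infty$. So $Z_n\to0$ in probability. Since $G_{n,t}\to I$, the ordinary Central Limit Theorem for $\sqrt n\,P_n\xi_t$ and Slutsky's lemma finish the proof. □

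In an orthonormal basis, the gradient and the expected Hessian in [5] are $\Delta=-2\xi_t$ and $\Gamma=2I$, so this covariance is the one in [5, (7.13)]. The formula for any other basis follows by a linear change of coordinates.

## 7. Outlook

We have kept the approximation spaces fixed and have not revisited the approximation error or the sieve estimator of [5]. Theorem 5.5 shows that the power of $\varepsilon$ in the exponent does not deteriorate as exercise dates are added. Our constant $\Lambda^{2(T-t)}$ still grows with their number, and we do not know its optimal order.

## References

1. D. Blackwell and L. Dubins, *Merging of opinions with increasing information*, Ann. Math. Statist. **33** (1962), 882–886. See also [7].
2. E. Clément, D. Lamberton, and P. Protter, *An analysis of a least squares regression method for American option pricing*, Finance Stoch. **6** (2002), 449–471.
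3. R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge Univ. Press, 2019.
4. D. Egloff, *Monte Carlo algorithms for optimal stopping and statistical learning*, Ann. Appl. Probab. **15** (2005), 1396–1432.
5. D. Egloff and M. Min-Oo, *Convergence of Monte Carlo algorithms for pricing American options*, preprint, 2002.
6. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.
7. G. A. Hunt, *Martingales et processus de Markov*, Dunod, 1966.
8. M. Klimek and M. Pitera, *The least squares method for option pricing revisited*, arXiv:1404.7438.
9. B. Lapeyre and J. Lelong, *Neural network regression for Bermudan option pricing*, arXiv:1907.06474.
10. F. A. Longstaff and E. S. Schwartz, *Valuing American options by simulation: A simple least-squares approach*, Rev. Financial Studies **14** (2001), 113–147.
11. R. L. Taylor and R. F. Patterson, *Strong laws of large numbers for arrays of row-wise exchangeable random elements*, Internat. J. Math. Math. Sci. **8** (1985), 135–144.
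12. D. Z. Zanger, *General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm*, Math. Oper. Res. **45** (2020), 923–946.
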